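\documentclass{article}
\usepackage{amsthm,amssymb,amsfonts,amsmath,cite}
\usepackage[margin = 1.3in]{geometry}

\theoremstyle{plain} \numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand\cC{\mathcal{C}}
\newcommand\cD{\mathcal{D}}
\newcommand\cG{\mathcal{G}}
\newcommand\cL{\mathcal{L}}
\newcommand\cO{\mathcal{O}}
\newcommand\cS{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\left\langle #1 , #2 \right\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vertices}{vert}
\def\aa{{\mathbf{a}}}
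\def\ee{{\mathbf{e}}}
\def\oo{{\mathbf{o}}}
\def\pp{{\mathbf{p}}}
\def\vv{{\mathbf{v}}}
\def\xx{{\mathbf{x}}}
\def\yy{{\mathbf{y}}}
\def\zz{{\mathbf{z}}}
\def\0{{\mathbf{0}}}

\title{Nearly Optimal Facial Distance\\ with Exponentially Many Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the Euclidean norm, the ratio of diameter to facial distance of an $n$-dimensional polytope is known to be at least $\sqrt{n/2}$, and it equals $n$ for the cube. For all sufficiently large $n$ we construct an $n$-dimensional polytope with at least $2^n$ vertices, ratio $n^{1/2+o(1)}$, and a polynomial-time linear minimization oracle. It follows that the largest number of vertices of a polytope with ratio at most $K$ is $\exp(K^{2+o(1)})$.
\end{abstract}

\section{Introduction}

The linear rates of Frank-Wolfe methods on a polytope $\cC$ depend on the {\em condition number}
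\[
\kappa(\cC):=\frac{\diam(\cC)}{\Phi(\cC)},
\]
where $\Phi(\cC)$ is the {\em facial distance} of $\cC$, also known as its {\em pyramidal width}~\cite{lacoste,penarodriguez}. For instance, let $f:\R^n\to\R$ be $L$-smooth and $\mu$-strongly convex in the Euclidean norm, and let $f^\star$ be its minimum over $\cC$. By~\cite[Theorem 1]{lacoste}, the iterates of the away-step Frank-Wolfe algorithm satisfy
\begin{equation}\label{eq.rate}
f(\xx^{(j)})-f^\star\le \big(f(\xx^{(0)})-f^\star\big)\exp\left(-\frac{\mu}{8L}\cdot\frac{j}{\kappa(\cC)^2}\right).
\end{equation}
These methods access $\cC$ only through linear minimization, and many of their applications involve far too many vertices to list~\cite{braun}. It is therefore natural to ask how small $\kappa(\cC)$ can be when $\cC$ has many vertices.

The effect of the dimension is understood. Pe\~na and Wirth~\cite{penawirth} conjectured that $\kappa(\cC)=\Omega(\sqrt n)$ for all $n$-dimensional polytopes in Euclidean space. Deza, Mart\'inez-Rubio, Pe\~na, and Wirth~\cite[Theorem 1.1]{deza} proved that for $n\ge2$
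\begin{equation}\label{eq.deza}
\kappa(\cC)^2\ge \frac{2\lfloor (n+1)^2/4\rfloor}{n+1}\ge \frac n2,
\end{equation}
and that only the regular simplex attains equality in the first inequality.

Much less is known about the effect of the number $N$ of vertices. Lacoste-Julien and Jaggi~\cite[Section 3.1]{lacoste} conjectured that adding a vertex never increases the facial distance, provided the old vertices remain vertices. Three-dimensional counterexamples appear in~\cite{penawirth,zhao}. In high dimension, however, the known examples suggest that vertices are expensive. The simplex and the $\ell_1$ ball have $\kappa=\Theta(\sqrt n)$ and $N=\cO(n)$, whereas the cube has $\kappa=n$ and $N=2^n$. These polytopes satisfy $\log N=\cO(\kappa)$, and so does the Birkhoff polytope~\cite[Proposition 3.1]{deza}. Cartesian products preserve this bound, because the product rule of~\cite{iommazzo,penawirth} gives $\kappa(\cC_1\times\cC_2)\ge\kappa(\cC_1)+\kappa(\cC_2)$. Gaussian random polytopes can be exponentially ill conditioned already when $N$ is proportional to $n$~\cite{rademacher}. We know of no earlier family with $N=2^{\Omega(n)}$ and $\kappa=o(n)$.

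The main result of this paper, Theorem~\ref{thm.main}, shows that exponentially many vertices cost nothing in the exponent of~\eqref{eq.deza}. For every $a\ge2$ and every sufficiently large $n$ we construct an $n$-dimensional polytope $\cC$ with
\[
N\ge a^n\qquad\text{and}\qquad \kappa(\cC)\le n^{1/2+C/\log\log n},
\]
where $C$ is an absolute constant. In the $\ell_1$ norm its condition number is at most $n^{C/\log\log n}$, and linear minimization over it takes polynomial time. On this polytope~\eqref{eq.rate} guarantees that $n^{1+o(1)}L/\mu$ iterations halve the initial error, compared with order $nL/\mu$ on the simplex and order $n^2L/\mu$ on the cube. We deduce that the largest value of $\log N$ over all polytopes with $\kappa\le K$ is $K^{2+o(1)}$. We also deduce that~\eqref{eq.deza} is attained up to a factor $1+o(1)$ by polytopes with $2^{n^{1-o(1)}}$ vertices. These results are asymptotic, and our constant $C$ is large.

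The proof rests on a new calculus rule for the polar polytope, where the task is to create many facets while keeping the inactive inequalities of each face far from active. In a product of $k$ polytopes one gets many new inequalities by averaging one inequality from each factor, but averaging divides the smallest positive slack by $k$. We keep only the averages indexed by an error-correcting code, and we cut away the vertices at which such an average is small and positive. The cuts are designed so that, when the rule is iterated, a polynomial loss in $k$ is incurred once and not at every iteration. The codes are nested in the spirit of Forney's concatenated codes~\cite{forney}. Connections between codes and polytopes have been used for other purposes in~\cite{barvinok,feldman}.

The remaining sections proceed as follows. Section~\ref{sec.prelim} restates the facial distance in polar form. Section~\ref{sec.marked} introduces the structure that our rule preserves, and Section~\ref{sec.product} proves the rule. Section~\ref{sec.main} proves the main theorem, and Section~\ref{sec.consequences} derives its two consequences. Section~\ref{sec.conjecture} closes with a conjecture.

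\section{Preliminaries}\label{sec.prelim}

We write $[k]=\{1,\dots,k\}$ and take logarithms in base $2$. Following~\cite{penawirth}, for a proper face $G$ of a polytope $\cC$ we put $\cC[G]:=\conv(\vertices(\cC)\setminus G)$.

\begin{definition}[facial distance and condition number]
Let $\cC$ be a polytope with at least two vertices in a normed space. Its \emph{facial distance} $\Phi(\cC)$ is the minimum of $\dist(G,\cC[G])$ over all nonempty proper faces $G$. Its \emph{condition number} is $\kappa(\cC):=\diam(\cC)/\Phi(\cC)$.
\end{definition}

We write $\kappa_1$ and $\kappa_2$ when the norm is $\|\cdot\|_1$ and $\|\cdot\|_2$ respectively. The inequalities $\|\xx\|_2\le\|\xx\|_1\le\sqrt n\|\xx\|_2$ give
\begin{equation}\label{eq.norms}
\kappa_2(\cC)\le\sqrt n\,\kappa_1(\cC)\quad\text{for }\cC\subseteq\R^n.
\end{equation}

A \emph{system} on $\R^d$ is a finite list $\cL$ of affine functions, possibly with redundancies. Its solution set is $Q(\cL):=\{\yy\;|\;\ell(\yy)\ge0\text{ for all }\ell\in\cL\}$. The next definition is a polar version of the gap of a face-exposing direction in~\cite[Section 4]{penawirth}.

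\begin{definition}[rounding and gap]
Let $\yy\in Q(\cL)$ and $\delta>0$. A point $\zz$ is a \emph{$\delta$-rounding} of $\yy$ for $\cL$ if for all $\ell\in\cL$
\[
\ell(\yy)=0\;\Rightarrow\;\ell(\zz)=0\qquad\text{and}\qquad \ell(\yy)>0\;\Rightarrow\;\ell(\zz)\ge\delta.
\]
The system $\cL$ \emph{has gap $\delta$} if every $\yy\in Q(\cL)$ has a $\delta$-rounding.
\end{definition}

A $\delta$-rounding for $\cL$ is also a $\delta$-rounding for any linear combination of members of $\cL$ whose nonzero coefficients are at least $1$. We use this fact throughout.

\begin{lemma}\label{lemma.polar}
Suppose the system $\cL$ on $\R^n$ has gap $\delta$, and $Q=Q(\cL)$ has $\ell_\infty$ diameter at most $R$. Suppose also that $\|\nabla\ell\|_1\le\Lambda$ and $\ell(\oo)\ge\delta$ for all $\ell\in\cL$ and some point $\oo$. Then the polar $\cC=(Q-\oo)^\circ$ is an $n$-dimensional polytope with one vertex for each facet of $Q$, and
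\[
\kappa_1(\cC)\le 2(\Lambda R/\delta)^2.
\]
\end{lemma}
\begin{proof}
The vertices of $\cC$ are the points $\pp_\ell=-\nabla\ell/\ell(\oo)$ for which $\ell$ defines a facet of $Q$. For such $\ell$ we have $\delta\le\ell(\oo)\le\Lambda R$ and
\[
1-\ip{\yy-\oo}{\pp_\ell}=\ell(\yy)/\ell(\oo)\quad\text{for all }\yy.
\]
In particular $\cC$ has $\ell_1$ diameter at most $2\Lambda/\delta$. Every nonempty proper face of $\cC$ has the form $G=\{\pp\in\cC\;|\;\ip{\yy-\oo}{\pp}=1\}$ with $\yy\in Q$. Let $\zz$ be a $\delta$-rounding of $\yy$. Then $\ip{\zz-\oo}{\cdot}$ equals $1$ on $G$ and is at most $1-\delta/(\Lambda R)$ on $\cC[G]$. Since $\|\zz-\oo\|_\infty\le R$, the $\ell_1$ distance between $G$ and $\cC[G]$ is at least $\delta/(\Lambda R^2)$.
\end{proof}

\section{Marked systems}\label{sec.marked}

Definition~\ref{def.marked} below describes a polytope with some marked facets, together with a way of shrinking the polytope onto each marked facet as a parameter $\theta$ decreases to $0$. The combinatorial type will change only at rational values of $\theta$ with small denominators.

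In this section and the next, fix an integer $k\ge129$ and put $q:=k^{600}$. Let $T$ be the set of rational numbers with denominator at most $q$, and let
\[
\rho(\theta):=\min\big\{q^{-2},\ \dist(\theta,T\setminus\{\theta\})\big\}\quad\text{for }\theta\in\R.
\]
Distinct points of $T$ are at least $q^{-2}$ apart. Thus $\rho=q^{-2}$ on $T$, and $\rho$ is positive and continuous on $\R\setminus T$. For integers $\alpha\ge1$ and $c$ we have $\pm\alpha(T-c)\subseteq T$, and hence
\begin{equation}\label{eq.rho}
\rho(c\pm\theta/\alpha)\ge\rho(\theta)/\alpha.
\end{equation}

\begin{definition}[marked system]\label{def.marked}
Let $\cL$ be a system with bounded solution set $Q$, and let $W$ be a nonempty finite set of \emph{labels}. Suppose each $v\in W$ comes with a member $s_v$ of $\cL$ and a finite list $\cG_v$ of affine functions. Put
\[
K_v:=\{\yy\in Q\;|\;s_v(\yy)\le4\},\qquad \cL_v(\theta):=\cL\cup\{\theta-g\;|\;g\in\cG_v\},
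\]
and call $K_v$ the \emph{collar} of $v$. Given integers $M\ge E\ge1$ and $0<\delta\le q^{-2}$, these data form a \emph{marked system with parameters $(M,E,\delta)$} if the following hold for all $v,w\in W$.
\begin{itemize}
\item[(M1)] The collars are pairwise disjoint, and each contains a point at which all members of $\cL$ are positive. Every $g\in\cG_v$ satisfies $g\le M$ on $Q$.
\item[(M2)] The list $\cG_v$ contains the function $g_{vw}$, defined as $s_v$ if $w=v$ and as $M-Es_w$ if $w\ne v$. Its other members are at most $g_{vw}-\delta$ on $K_w$.
\item[(M3)] For all $\yy\in K_v$ and $x\in[0,4]$ there is a $\delta$-rounding $\zz$ of $\yy$ for $\cL\setminus\{s_v\}$ with $s_v(\zz)=x$.
\item[(M4)] For all $\theta\in\R$ the system $\cL_v(\theta)$ has gap $\delta\rho(\theta)$.
\end{itemize}
The \emph{slope} of the marked system is the largest $\ell_1$ norm of the gradient of a member of $\cL$ or of some $\cG_v$.
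\end{definition}

Conditions (M1) and (M3) give a point of $Q$ at which $s_v$ is the only member of $\cL$ that vanishes. Hence the functions $s_v$ define $|W|$ distinct facets of $Q$. Condition (M4) with $\theta=M$ shows that $\cL$ has gap $\delta q^{-2}$.

We need two lemmas about systems that depend on $\theta$.

\begin{lemma}\label{lemma.transport}
Consider a marked system and a label $v$. Suppose $\theta,\theta'$ lie in the same component of $\R\setminus T$, and $\yy\in Q(\cL_v(\theta))$. Then there is $\yy'\in Q(\cL_v(\theta'))$ such that a member of $\cL_v(\theta')$ vanishes at $\yy'$ if and only if the corresponding member of $\cL_v(\theta)$ vanishes at $\yy$.
\end{lemma}
\begin{proof}
The polyhedron $H=\{(\zz,\lambda)\;|\;\zz\in Q(\cL_v(\lambda))\}$ contains no line. We claim that every vertex $(\zz_0,\lambda_0)$ of $H$ has $\lambda_0\in T$. Since $(\zz_0,\lambda_0+1)\in H$, the coordinate $\lambda$ is nonconstant on some edge at this vertex. If $(\zz,\lambda)$ is in the relative interior of that edge, then the only possible rounding of $\zz$ for $\cL_v(\lambda)$ is $\zz$ itself. Some defining inequality of $H$ is tight at the vertex but not on the whole edge. By (M4) its slack at $(\zz,\lambda)$ is at least $\delta\rho(\lambda)$. Therefore $\rho(\lambda)\to0$ as $(\zz,\lambda)$ approaches the vertex, which proves the claim.

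Let $F$ be the face of $H$ with $(\yy,\theta)$ in its relative interior. The projection of $F$ to the last coordinate is an interval that contains $\theta$ and whose finite endpoints lie in $T$. Thus $\theta'$ is interior to this interval, and so the relative interior of $F$ contains a point $(\yy',\theta')$.
\end{proof}

\begin{lemma}\label{lemma.small}
Let $0\le r\le128$ and $\theta\in\R$. Suppose $\cS$ is a system on $\R^r$ with bounded solution set whose members have the form $\ip{\aa}{\cdot}+b\theta+c$, where $\aa,b,c$ are integral and $\|\aa\|_\infty,|b|\le k^3$. Then $\cS$ has gap $\rho(\theta)/q$.
\end{lemma}
\begin{proof}
By Cramer's rule, the value of a member of $\cS$ at a vertex of $Q(\cS)$ is $(b'\theta+c')/m$ for integers $b',c',m$ with
\[
1\le m\le r!\,k^{3r}\qquad\text{and}\qquad |b'|\le(r+1)!\,k^{3(r+1)}\le q.
\]
If the numerator is nonzero then it is at least $\rho(\theta)$, because either $b'=0$ or $-c'/b'\in T$. Given $\xx\in Q(\cS)$, take at most $r+1$ vertices that affinely span the smallest face containing $\xx$. A member that vanishes at $\xx$ vanishes at all of them, and any other member is positive at one of them. Since $(r+1)!\,k^{3r}\le q$, their average is the required rounding.
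\end{proof}

Our construction starts from the following marked system.

\begin{example}[polygon]\label{ex.polygon}
Let $h\ge1$ be an integer and let $Q\subseteq\R^2$ be the polygon with vertices $(10i,10i^2)$ for $i\in[2^{h+1}]$. Let $\cL$ describe $Q$ by one function with integer coefficients for each edge. The values of these functions at the vertices are multiples of $10$. Let $W$ consist of every second edge, so that $|W|=2^h$, and let $s_v$ be the function of the edge $v$. Choose an integer $E$ with $s_v\le E-1$ on $Q$ for all $v$, and put
\[
M:=5E,\qquad \cG_v:=\{s_v\}\cup\{M-Es_w\;|\;w\in W\setminus\{v\}\}.
\]
We claim that this is a marked system with parameters $(M,E,q^{-2})$ when $k$ is large enough in terms of $h$.

For $v\ne w$ we have $s_v+s_w\ge10$ at the vertices, hence on $Q$. So the collars are disjoint, and $M-Es_w$ is at least $E$ on $K_w$ and at most $-E$ on every other collar. Conditions (M1) and (M2) follow.

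For $x\in[0,4]$ the chord $Q\cap\{s_v=x\}$ has its endpoints on the two edges adjacent to $v$, at most $2/5$ of the way along them. A member of $\cL\setminus\{s_v\}$ either vanishes on such an edge or is at least $6$ at the endpoint on that edge. For (M3), take that endpoint if $\yy$ lies on one of the two edges, and take the midpoint of the chord otherwise. Finally, (M4) follows from Lemma~\ref{lemma.small} with $r=2$.
\end{example}

\section{Coded products}\label{sec.product}

Theorem~\ref{thm.product} below turns a marked system on $\R^d$ into a marked system on $\R^{kd}$ whose labels are the words of a code. Throughout this section fix a marked system with parameters $(M,E,\delta)$, with the notation of Definition~\ref{def.marked}. Fix positive integers $t$ and $\alpha$ such that
\begin{equation}\label{eq.params}
20Mt\le k,\qquad 20k/t\le\alpha\le k,\qquad \alpha\text{ is a multiple of }10.
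\end{equation}
Fix also a nonempty code $W'\subseteq W^k$ in which distinct words differ in at least $20Mt$ positions.

Write points of $\R^{kd}$ as $\yy=(\yy_1,\dots,\yy_k)$. For a function $g$ on $\R^d$ put $g^{(i)}(\yy):=g(\yy_i)$. For $\tau\in W'$ and $S\subseteq[k]$ define
\[
\psi_{\tau,S}:=\frac1t\Big(k-|S|+\sum_{i\in S}s_{\tau_i}^{(i)}\Big),\qquad
\psi_\tau:=\min_{S\subseteq[k]}\psi_{\tau,S}=\frac1t\sum_{i=1}^k\min\{1,s_{\tau_i}^{(i)}\}.
\]
Thus $t\psi_\tau(\yy)$ is a continuous count of the blocks $\yy_i$ that are away from the facets named by $\tau$. The new system $\cL'$ consists of
\begin{equation}\label{eq.newL}
\ell^{(i)}\ \ (\ell\in\cL),\qquad \psi_{\tau,S}-g^{(i)}\ \ (g\in\cG_{\tau_i}),\qquad s_\tau:=10\,\psi_{\tau,[k]}-1,
\end{equation}
and for $\sigma\in W'$ the new list $\cG'_\sigma$ consists of
\begin{equation}\label{eq.newG}
s_\sigma,\qquad \alpha(g^{(i)}-1)\ \ (g\in\cG_{\sigma_i}),\qquad \alpha(4M-\psi_{\tau,S})\ \ (\tau\ne\sigma).
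\end{equation}
Here $i$ ranges over $[k]$, $\tau$ over $W'$, and $S$ over the subsets of $[k]$. Let $Q':=Q(\cL')\subseteq Q^k$, and denote the new collars by $K'_\tau$.

The middle family in~\eqref{eq.newL} shrinks all blocks toward the facets named by $\tau$ as soon as most blocks are near them. The last family in~\eqref{eq.newG} removes the neighborhoods of all other words before the blocks start to shrink toward $\sigma$. As a result no block is shrunk toward two facets at once.

\begin{theorem}\label{thm.product}
Under the above assumptions,~\eqref{eq.newL} and~\eqref{eq.newG} define a marked system with label set $W'$ and parameters
\[
M'=4\alpha M-\frac{\alpha}{10},\qquad E'=\frac{\alpha}{10},\qquad \delta'=\frac{\delta}{4\alpha}.
\]
Its slope is at most $\alpha^2$ times the slope of the original marked system.
\end{theorem}

The losses in Theorem~\ref{thm.product} depend only on $\alpha$, which can be much smaller than $k$. The proof uses the following properties of the functions $\psi_\tau$.

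\begin{lemma}\label{lemma.psi} Let $\tau\in W'$.
\begin{itemize}
\item[(a)] On $Q^k$ the function $\psi_\tau$ is concave and nonnegative, and $\psi_\tau+\psi_{\tau'}\ge20M$ for all $\tau'\in W'\setminus\{\tau\}$.
\item[(b)] At a point of $Q^k$ where $\psi_\tau\ge5M$, the functions $\psi_{\tau,S}-g^{(i)}$ and $s_\tau$ in~\eqref{eq.newL} are at least $1$, and the functions $\alpha(4M-\psi_{\tau,S})$ are at most $-1$.
\item[(c)] We have $\psi_\tau\ge1/10$ on $Q'$. On $K'_\tau$ we have $s_{\tau_i}^{(i)}\le\psi_\tau=\psi_{\tau,[k]}\le1/2$ for all $i$.
\end{itemize}
\end{lemma}
\begin{proof}
Since the collars are disjoint, each position with $\tau_i\ne\tau'_i$ contributes at least $1/t$ to $\psi_\tau+\psi_{\tau'}$. This gives (a). Part (b) holds because $\psi_{\tau,S}\ge\psi_\tau$ and $g\le M$ on $Q$. For (c), note that $s_{\tau_i}\in\cG_{\tau_i}$, so $s_{\tau_i}^{(i)}\le\psi_\tau$ on $Q'$. At a point of $Q'$ where $\psi_\tau<1$, it follows that $\psi_\tau=\psi_{\tau,[k]}=(s_\tau+1)/10\ge1/10$. This applies on $K'_\tau$, where $\psi_\tau\le\psi_{\tau,[k]}\le1/2$.
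\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.product}]
If $\Lambda$ is the original slope then $\|\nabla\psi_{\tau,S}\|_1\le k\Lambda/t\le\alpha\Lambda/20$, which gives the bound on the new slope. We verify the four conditions in turn. Whenever a word $\tau$ has been fixed we write $\xi_i:=s_{\tau_i}^{(i)}$.

\medskip
\noindent{\bf Condition (M1).}
The new collars are disjoint by Lemma~\ref{lemma.psi}(a,c). Given $\tau$, use (M1) and (M3) to choose blocks $\yy_i$ at which all members of $\cL$ are positive and $s_{\tau_i}(\yy_i)=t/(5k)$. Then $\psi_\tau(\yy)=1/5$ and $s_\tau(\yy)=1$. By (M2), $g(\yy_i)\le t/(5k)<1/5$ for $g\in\cG_{\tau_i}$. Together with Lemma~\ref{lemma.psi}(a,b) for the other words, this shows that all members of $\cL'$ are positive at $\yy\in K'_\tau$.

On $Q^k$ we have
\begin{equation}\label{eq.upper}
s_\sigma\le10kM/t\le\alpha M\qquad\text{and}\qquad\alpha(g^{(i)}-1)\le\alpha M.
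\end{equation}
On $Q'$, Lemma~\ref{lemma.psi}(c) gives $\alpha(4M-\psi_{\tau,S})\le M'$. Hence all members of $\cG'_\sigma$ are at most $M'$ on $Q'$.

\medskip
\noindent{\bf Condition (M2).}
On $K'_\sigma$ we have $s_\sigma\ge0$. The other members of $\cG'_\sigma$ are at most $-1$ there. Indeed, $g^{(i)}\le1/2$ for $g\in\cG_{\sigma_i}$ by Lemma~\ref{lemma.psi}(c) and (M2), and Lemma~\ref{lemma.psi}(a,b) applies to the last family.

Let $\tau\ne\sigma$. The list $\cG'_\sigma$ contains $\alpha(4M-\psi_{\tau,[k]})=M'-E's_\tau$, which is at least $3\alpha M$ on $K'_\tau$. On that collar the members with the same $\tau$ and $S\ne[k]$ are smaller by at least $\alpha/(2t)\ge\delta'$, since $\xi_i\le1/2$. All remaining members are at most $\alpha M$ by~\eqref{eq.upper} and Lemma~\ref{lemma.psi}(a,b).

\medskip
\noindent{\bf Condition (M3).}
Let $\yy\in K'_\tau$ and $x\in[0,4]$. By Lemma~\ref{lemma.psi}(c), the numbers $\lambda_i:=\xi_i(\yy)/\psi_\tau(\yy)$ lie in $[0,1]$ and add up to the integer $t$. Define $\lambda'_i$ by keeping those in $\{0,1\}$ and replacing the others by their mean. This mean lies in $[1/k,1-1/k]$. Use (M3) to choose a $\delta$-rounding $\zz_i$ of $\yy_i$ for $\cL\setminus\{s_{\tau_i}\}$ with
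\[
s_{\tau_i}(\zz_i)=\lambda_i'\,(x+1)/10.
\]
Then $\zz\in Q^k$, $\psi_\tau(\zz)=(x+1)/10$, and $s_\tau(\zz)=x$. Since $\delta\le1/(10k)$, the point $\zz$ is a $\delta$-rounding of $\yy$ for the functions $\ell^{(i)}$, $(1-\xi_i)/t$, and $\psi_{\tau,[k]}-\xi_i$. By (M2) the same holds for $\xi_i-g^{(i)}$ with $g\in\cG_{\tau_i}$. It therefore holds for
\[
\psi_{\tau,S}-g^{(i)}=\sum_{j\notin S}\frac{1-\xi_j}{t}+(\psi_{\tau,[k]}-\xi_i)+(\xi_i-g^{(i)}).
\]
The members of $\cL'$ that involve other words are at least $1$ at both $\yy$ and $\zz$ by Lemma~\ref{lemma.psi}(a,b).

\medskip
\noindent{\bf Condition (M4).}
Fix $\sigma\in W'$, $\theta\in\R$, and $\yy\in Q(\cL'_\sigma(\theta))$. Then $\theta\ge s_\sigma(\yy)\ge0$. Put
\[
u:=1+\theta/\alpha,\qquad \eta:=\delta'\rho(\theta)=\frac{\delta\rho(\theta)}{4\alpha}.
\]
The system $\cL'_\sigma(\theta)$ consists of~\eqref{eq.newL} and
\begin{equation}\label{eq.time}
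\theta-s_\sigma,\qquad\alpha(u-g^{(i)})\ \ (g\in\cG_{\sigma_i}),\qquad\alpha(\psi_{\tau,S}+u-4M-1)\ \ (\tau\ne\sigma).
\end{equation}
We construct an $\eta$-rounding of $\yy$ in four steps.

\medskip
\noindent{\em Step 1: Reduction to one word.}
If $u\le4$ then~\eqref{eq.time} gives $\yy_i\in K_{\sigma_i}$ for all $i$. In this case put $\tau:=\sigma$. If $u>4$, let $\tau\in W'$ minimize $\psi_\tau(\yy)$. By the disjointness of the collars in the first case and by Lemma~\ref{lemma.psi}(a) in the second,
\begin{equation}\label{eq.far}
\psi_{\tau'}(\yy)\ge10M\quad\text{for all }\tau'\ne\tau.
\end{equation}
Put
\[
x_i:=\xi_i(\yy),\qquad B:=\{i\;|\;x_i\le1\},\qquad I:=\{i\;|\;x_i\le4\},\qquad J:=[k]\setminus I.
\]
Let $\hat\psi:=\psi_{\tau,B}$ and $p:=\hat\psi(\yy)=\psi_\tau(\yy)$. Note that $J=\emptyset$ if $u\le4$. The following affine functions are nonnegative at $\yy$:
\begin{itemize}
\item[(R1)] $\ell^{(i)}$ for $\ell\in\cL$ and $i\in[k]$;
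\item[(R2)] $(1-\xi_i)/t$ for $i\in B$, and $(\xi_i-1)/t$ for $i\notin B$;
\item[(R3)] $\hat\psi-g^{(i)}$ for $g\in\cG_{\tau_i}$ and $i\in[k]$;
\item[(R4)] $u-g^{(i)}$ for $g\in\cG_{\sigma_i}$ and $i\in[k]$;
\item[(R5)] $10\hat\psi-1$, together with $\hat\psi+u-4M-1$ if $\tau\ne\sigma$, and $\theta-s_\sigma$ if $u\le4$.
\end{itemize}
Call the functions in (R2) with $i\in J$ \emph{exceptional}. If $\tau\ne\sigma$ and $u\le2M$, call those in (R3) with $i\in J$ exceptional as well.

\medskip
\noindent{\bf Claim.} There is a $2\eta$-rounding $\zz$ of $\yy$ for the nonexceptional functions in (R1)--(R5).

\medskip
Assuming the claim, we show that $\bar\zz:=(\yy+\zz)/2$ is the desired rounding. By (R1), both $\zz$ and $\bar\zz$ lie in $Q^k$. For $i\in J$ we have $\xi_i(\bar\zz)\ge x_i/2>2$. If $\tau\ne\sigma$ and $u\le2M$, then (R5) gives $p\ge2M+1$, so $\hat\psi(\bar\zz)\ge M+1/2$. Thus each exceptional function is positive at $\yy$ and at least $1/(2t)\ge\eta$ at $\bar\zz$. Hence $\bar\zz$ is an $\eta$-rounding of $\yy$ for all of (R1)--(R5).

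The difference $\psi_{\tau,S}-\hat\psi$ is the sum of the functions in (R2) over the symmetric difference of $S$ and $B$. So every function in~\eqref{eq.newL} and~\eqref{eq.time} is a combination of (R1)--(R5) whose nonzero coefficients are at least $1$, apart from two kinds that we treat directly.

The first kind consists of the members of the last two families in~\eqref{eq.newL}, and of the last family in~\eqref{eq.time}, that are indexed by a word $\tau'\ne\tau$. By~\eqref{eq.far} and Lemma~\ref{lemma.psi}(a), $\psi_{\tau'}(\bar\zz)\ge5M$. By Lemma~\ref{lemma.psi}(b) and $\theta\ge0$, these functions are at least $1$ at $\yy$ and at $\bar\zz$. The second kind is $\theta-s_\sigma$ when $u>4$. At both points (R4) gives
\[
s_\sigma\le10ku/t-1\le\alpha u/2-1\le\alpha(u-1)-1=\theta-1.
\]
It remains to prove the claim.

\medskip
\noindent{\em Step 2: The blocks in $I$.}
For $i\in I$ let $\gamma_i:=\xi_i$ if $\tau_i=\sigma_i$, and $\gamma_i:=M-E\xi_i$ otherwise. Let $\cS$ consist of (R5) and of the functions
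\begin{equation}\label{eq.coarse}
\xi_i,\qquad\pm(1-\xi_i)/t,\qquad\hat\psi-\xi_i,\qquad u-\gamma_i\qquad(i\in I),
\end{equation}
with signs as in (R2). All of them occur in (R1)--(R5), and they depend only on the values $\xi_i$ for $i\in I$. We therefore regard $\cS$ as a system on $\R^I$, and $\xx=(x_i)_{i\in I}$ as a point of $Q(\cS)$.

Suppose $\xx'\in[0,4]^I$ is a $2\eta$-rounding of $\xx$ for $\cS$. For $i\in I$, use (M3) to choose a $\delta$-rounding $\zz_i$ of $\yy_i$ for $\cL\setminus\{s_{\tau_i}\}$ with $s_{\tau_i}(\zz_i)=x_i'$. By (M2), each function in (R3) or (R4) with $i\in I$ is $\hat\psi-\xi_i$ or $u-\gamma_i$ plus a function of the $i$-th block that is either identically zero or at least $\delta\ge2\eta$ on $K_{\tau_i}$. Hence this choice satisfies the claim for (R5) and for all functions in (R1)--(R4) with $i\in I$.

We still need $\xx'$ and the blocks $\zz_i$ for $i\in J$. Step 3 covers the case
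\begin{equation}\label{eq.case}
J=\emptyset,\qquad\text{or}\qquad\tau=\sigma\text{ and }u\le p,\qquad\text{or}\qquad\tau\ne\sigma\text{ and }u\le2M,
\end{equation}
and Step 4 covers its complement.

\medskip
\noindent{\em Step 3: The case when~\eqref{eq.case} holds.}
For $i\in J$, use (M4) to choose a $\delta\rho(u)$-rounding $\zz_i$ of $\yy_i$ for $\cL_{\sigma_i}(u)$. By~\eqref{eq.rho}, $\delta\rho(u)\ge2\eta$. This settles (R1) and (R4) for $i\in J$. If $\tau\ne\sigma$, the functions in (R3) with $i\in J$ are exceptional. If $\tau=\sigma$ and $J\ne\emptyset$, each of them is $\hat\psi-u$ plus a function in (R4), and we add $\hat\psi-u$ to $\cS$. We also add $4-\xi_i$ to $\cS$ for $i\in I$. The point $\xx$ still lies in $Q(\cS)$.

Partition $I$ into at most $2^7=128$ classes according to whether $i\in B$, whether $\tau_i=\sigma_i$, and which of the five functions $4-\xi_i$ and~\eqref{eq.coarse} vanish at $\xx$. Replace each $x_i$ by the mean over its class. This preserves $\sum_{i\in B}x_i$ and $\sum_{i\in I}x_i$, so it changes neither feasibility nor the set of members of $\cS$ that vanish.

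Now restrict $\cS$ to vectors that are constant on each class. Multiply the functions $\pm(1-\xi_i)/t$ by $t$ and all other members by $t\alpha$. Since $t,\alpha,E\le k$ and $t\alpha u=t\alpha+t\theta$, the resulting system satisfies the hypotheses of Lemma~\ref{lemma.small}. Undoing the scaling, we obtain a rounding $\xx'\in[0,4]^I$ of $\xx$ whose positive slacks are at least
\[
\frac{\rho(\theta)}{qk^2}\ge q^{-2}\rho(\theta)\ge\delta\rho(\theta)\ge2\eta.
\]

\medskip
\noindent{\em Step 4: The case when~\eqref{eq.case} fails.}
Now $J\ne\emptyset$, so $u>4$, and (R3) gives $p\ge x_i>4$ for $i\in J$. Moreover, either $\tau=\sigma$ and $p<u$, or $\tau\ne\sigma$ and $u>2M$. Put $\beta:=u$ in the first case and $\beta:=4M+1-u$ in the second. Let $\epsilon:=\rho(\theta)/(2\alpha)$, so that $\delta\epsilon=2\eta$.

By~\eqref{eq.rho}, distinct points of $T\cup\{\beta\}$ are at least $\rho(\beta)\ge2\epsilon$ apart. If $p\in T\cup\{\beta\}$, put $p':=p$. Otherwise let $p'$ be the midpoint of the component of $\R\setminus(T\cup\{\beta\})$ that contains $p$. For each $c\in T\cup\{\beta\}$,
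\begin{equation}\label{eq.signs}
p'-c\text{ and }p-c\text{ have the same sign, and }|p'-c|\ge\epsilon\text{ unless }p=c.
\end{equation}
In particular $p'>4$ and $\rho(p')\ge\epsilon$.

We choose $\xx'$ so that $\hat\psi$ takes the value $p'$. For $i\in I$ put $x'_i:=x_i$ if $x_i\in\{0,1\}$, and $x_i':=2$ if $x_i>1$. Let $m$ be the number of $i\in[k]$ with $x_i\ge1$, and let $r$ be the number with $0<x_i<1$. If $r=0$ then $p=m/t\in T$ and $p'=p$. If $r>0$ then $p$ lies strictly between the points $m/t$ and $(m+r)/t$ of $T$. We give these $r$ coordinates the common value
\[
\frac{tp'-m}{r}\in\Big[\frac{t\epsilon}{k},\,1-\frac{t\epsilon}{k}\Big],
\]
where the inclusion follows from~\eqref{eq.signs}. In both situations $\hat\psi$ equals $p'$ at $\xx'$.

We check that $\xx'$ is a $2\eta$-rounding of $\xx$ for $\cS$. For the first two functions in~\eqref{eq.coarse} this follows from $\epsilon/k\ge\delta\epsilon$. The last two are positive at $\xx$ and at least $1$ at $\xx'$. Indeed, $p,p',u>4$ and $x'_i\le2$, and if $\gamma_i=M-E\xi_i$ then $\tau\ne\sigma$ and $u>2M$. The functions in (R5) are $10\hat\psi-1$, which exceeds $39$ at both points, and possibly $\hat\psi-\beta$, which is covered by~\eqref{eq.signs}.

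Finally, let $i\in J$. We have $\yy_i\in Q(\cL_{\tau_i}(p))$. If $p'\ne p$, use Lemma~\ref{lemma.transport} to move $\yy_i$ to a point of $Q(\cL_{\tau_i}(p'))$ with the same vanishing members. Then use (M4) to choose a $\delta\rho(p')$-rounding $\zz_i$ of that point for $\cL_{\tau_i}(p')$. Since $\hat\psi(\zz)=p'$ and $\delta\rho(p')\ge2\eta$, this settles (R1) and (R3). If $\tau\ne\sigma$, the functions in (R4) exceed $M$ on all of $Q^k$. If $\tau=\sigma$, each of them is a function in (R3) plus $\beta-\hat\psi$, which is covered by~\eqref{eq.signs}. This proves the claim, and hence (M4).
\end{proof}

\section{Polytopes with exponentially many vertices}\label{sec.main}

Theorem~\ref{thm.main} below is our main result. It is obtained by applying Theorem~\ref{thm.product} about $\frac12\log\log n$ times.

\begin{theorem}\label{thm.main}
There is an absolute constant $C$ with the following property. For every $a\ge2$ and every $n\ge n_0(a)$ there is an $n$-dimensional rational polytope $\cC\subseteq\R^n$ with at least $a^n$ vertices such that
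\[
\kappa_1(\cC)\le n^{C/\log\log n}\qquad\text{and}\qquad\kappa_2(\cC)\le n^{1/2+C/\log\log n}.
\]
For fixed $a$, a vertex of $\cC$ that minimizes a given rational linear function can be found in time polynomial in $n$ and the bit size of that function.
\end{theorem}

\begin{proof}
Throughout the proof $n$ is sufficiently large in terms of $a$. Put
\[
D:=\Big\lfloor\tfrac12\log\log n\Big\rfloor,\qquad k:=\big\lfloor(n/2)^{1/D}\big\rfloor,\qquad b:=\lceil\log k\rceil,\qquad\Delta:=\Big\lfloor\frac{k}{2Db}\Big\rfloor.
\]
For $j=0,\dots,D$ we construct a marked system on $\R^{2k^j}$ with parameters $(M_j,E_j,\delta_j)$, slope $\Lambda_j$, and label set $W_j$ identified with $\{0,1\}^{h_j}$. For $j=0$ we use Example~\ref{ex.polygon} with $h_0=\lceil8\log a\rceil$. The numbers $M_0$ and $\Lambda_0$ and the $\ell_\infty$ diameter $R$ of the polygon depend only on $a$.

\medskip
\noindent{\em Step 1: The codes.}
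Split the $k$ positions into $k'=\lfloor k/b\rfloor$ groups of size $b$, and assign the zero label to the remaining positions. Identify the labels in each group with an element of the field of order $2^{bh_j}\ge k'$. Let $W_{j+1}\subseteq W_j^k$ be the Reed-Solomon code of length $k'$ and dimension $k'-\Delta+1$ over this field~\cite{macwilliams}. Distinct words differ in at least $\Delta$ groups, hence in at least $\Delta$ positions. Moreover,
\[
h_{j+1}=bh_j(k'-\Delta+1)\ge h_j(k-b\Delta)\ge h_jk\Big(1-\frac1{2D}\Big).
\]
Thus $h_D\ge h_0k^D/2$. The final dimension $d=2k^D$ satisfies $d\le n\le(1+1/k)^Dd\le2d$. Therefore $h_D\ge h_0n/8$ and $|W_D|\ge a^n$.

\medskip
\noindent{\em Step 2: The parameters.}
We apply Theorem~\ref{thm.product} with the code $W_{j+1}$ and
\[
t_j:=\Big\lfloor\frac{\Delta}{20M_j}\Big\rfloor,\qquad\alpha_j:=10\Big\lceil\frac{2k}{t_j}\Big\rceil.
\]
As long as $M_j\le\sqrt k$, we have $\Delta\ge20M_j$, $t_j\ge k/(160DbM_j)$, and $\alpha_j\le4800DbM_j$. With $\Gamma:=20000Db$ this gives
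\[
\alpha_jM_j\le M_{j+1}\le4\alpha_jM_j\le\Gamma M_j^2.
\]
Now $2^D\log(\Gamma M_0)=\cO(\sqrt{\log n}\,\log\log n)=o(\log k)$. By induction,
\[
\Gamma M_j\le(\Gamma M_0)^{2^j}\le\sqrt k\quad\text{for }j=0,\dots,D.
\]
Hence $\alpha_0\cdots\alpha_{D-1}\le M_D\le\sqrt k$, and~\eqref{eq.params} holds at every stage. Since $4\alpha_j\le\alpha_j^2$, we obtain
\[
\delta_D\ge q^{-2}/k\qquad\text{and}\qquad\Lambda_D\le k\Lambda_0.
\]

\medskip
\noindent{\em Step 3: The polytope.}
The final system has gap $\delta_Dq^{-2}\ge q^{-5}$. By (M1) and (M3) with $x=1$, there is a point at which all its members are at least $\delta_D$. Add $n-d$ coordinates, each constrained to lie in $[0,1]$, and give them the value $1/2$ at this point. Call the extended point $\oo$ and the resulting polytope $Q\subseteq\R^n$. The extended system still has gap $q^{-5}$, because new coordinates in $(0,1)$ can be rounded to $1/2$. The polytope $Q$ has at least $|W_D|\ge a^n$ facets and $\ell_\infty$ diameter at most $R$. By Lemma~\ref{lemma.polar}, the polytope $\cC:=(Q-\oo)^\circ$ has at least $a^n$ vertices and
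\[
\kappa_1(\cC)\le2(k\Lambda_0Rq^5)^2\le q^{11}=k^{6600}\le n^{6600/D}.
\]
This and~\eqref{eq.norms} give both bounds in the theorem.

\medskip
\noindent{\em Step 4: Linear minimization.}
All members of our systems have rational coefficients of bit size polynomial in $n$. The point $\oo$ is rational and can be computed in polynomial time. Indeed, when all members are positive, the proof of (M3) passes the target value $(x+1)t_j/(10k)$ to every block, and the recursion ends at midpoints of chords of the polygon. The fields can be constructed in polynomial time~\cite{shoup}, and the codes can be decoded from fewer than $\Delta/2$ errors in polynomial time~\cite{macwilliams}.

We solve two tasks by recursion on the level. The first is to return a member of the system that is negative at a given point or, if there is none, the label of the collar containing the point if such a collar exists. The second is to return, for a feasible point and a label $v$, a member of $\cG_v$ that is largest at the point. Both are trivial for the polygon.

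In the notation of Section~\ref{sec.product}, begin by solving the first task for each block $\yy_i$. If all blocks are feasible, form the word of their labels, using the zero label for blocks in no collar. If $\psi_\tau(\yy)<5M$ for some $\tau\in W'$, then this word differs from $\tau$ in fewer than $5Mt\le\Delta/4$ positions, so decoding finds $\tau$. By Lemma~\ref{lemma.psi}(b,c), a word with $\psi_\tau(\yy)\ge5M$ gives no negative member of~\eqref{eq.newL} and no collar containing $\yy$. If $\yy\in Q'$, such a word also gives no largest member of~\eqref{eq.newG} through the last family, since $s_\sigma(\yy)\ge0$. For the decoded word it suffices to use the set $S=\{i\;|\;s_{\tau_i}(\yy_i)\le1\}$, which minimizes $\psi_{\tau,S}(\yy)$. Either task is then completed by solving the second task once for each block. The recursion makes $\cO((2k)^D)=\cO(n\log n)$ calls in total, each of polynomial cost.

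We thus have polynomial-time separation for $Q$. For rational polytopes of polynomial facet or vertex complexity, separation and optimization are polynomially equivalent, and an optimal vertex can be found~\cite[Chapter 6]{gls}. So we can optimize over $Q$. This gives separation for its polar $\cC$, and hence optimization over $\cC$.
\end{proof}

\section{Consequences}\label{sec.consequences}

The two corollaries below compare Theorem~\ref{thm.main} with~\eqref{eq.deza}. The first one determines, up to $o(1)$ in the exponent, how the largest possible $\log N$ grows with the condition number.

\begin{corollary}\label{cor.count}
Let $N(K)$ be the largest number of vertices of a polytope $\cC$, of any dimension, with $\kappa_2(\cC)\le K$. Then
\[
\log N(K)=K^{2+o(1)}\quad\text{as }K\to\infty.
\]
\end{corollary}
\begin{proof}
If $\kappa_2(\cC)\le K$ then $n=\dim(\cC)\le2K^2$ by~\eqref{eq.deza}. The open balls of radius $\Phi(\cC)/2$ around the vertices are disjoint and lie in a ball of radius $\diam(\cC)+\Phi(\cC)/2$. Comparing volumes in the affine hull of $\cC$ gives $\log N(K)\le2K^2\log(2K+1)$.

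Conversely, fix $0<\epsilon<1$ and let $n=\lfloor K^{2-\epsilon}\rfloor$. For large $K$ we have $n^{1/2+C/\log\log n}\le K$, so Theorem~\ref{thm.main} with $a=2$ gives $\log N(K)\ge n$.
\end{proof}

The second corollary shows that a polytope can nearly attain~\eqref{eq.deza}, including its constant, while being combinatorially very far from a simplex.

\begin{corollary}\label{cor.sharp}
As $n\to\infty$, there are $n$-dimensional polytopes $\cD$ with at least $2^{n^{1-o(1)}}$ vertices and
\[
\kappa_2(\cD)=(1+o(1))\sqrt{n/2}.
\]
\end{corollary}
\begin{proof}
Let $m=\lfloor n^{1-5C/\log\log n}\rfloor$. For large $n$, Theorem~\ref{thm.main} gives an $m$-dimensional polytope $\cC\subseteq\R^m$ with at least $2^m$ vertices and $K:=\kappa_2(\cC)\le\sqrt n/\log n$. Translate and scale it so that $\0\in\cC$ and $\diam(\cC)=\epsilon:=1/\sqrt{\log n}$. Let $r=n-m$, let $\ee_0,\dots,\ee_r$ be the standard basis of $\R^{r+1}$, and put
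\[
\cD:=\conv\big((\cC\times\{\ee_0\})\cup\{(\0,\ee_i)\;|\;i\in[r]\}\big).
\]
This iterated pyramid has dimension $n$, at least $2^m$ vertices, and diameter at most $\sqrt{2+\epsilon^2}$.

Let $G$ be a nonempty proper face of $\cD$, and let $G_0=\{\xx\;|\;(\xx,\ee_0)\in G\}$. There is a function $\ip{\aa}{\cdot}+c$ with $\|\aa\|_2\le K/\epsilon$ and $|c|\le K$ that is at most $0$ on $G_0$ and at least $1$ at the other vertices of $\cC$. If $G_0$ is empty or equals $\cC$, take a constant. Otherwise separate $G_0$ from $\cC[G_0]$ with $\|\aa\|_2\le1/\Phi(\cC)$, and choose $c$ so that the maximum over $G_0$ is $0$.

Let $c_i=-1/2$ if $(\0,\ee_i)\in G$ and $c_i=1/2$ otherwise. The linear function with coefficient vector $(\aa,c-1/2,c_1,\dots,c_r)$ is at most $-1/2$ on $G$ and at least $1/2$ on $\cD[G]$. The squared norm of this vector is at most
\[
K^2/\epsilon^2+(K+1/2)^2+r/4\le(1+o(1))\,n/4.
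\]
Hence $\Phi(\cD)\ge(2-o(1))/\sqrt n$, which gives the upper bound on $\kappa_2(\cD)$. The lower bound is~\eqref{eq.deza}.
\end{proof}

\section{Upper bound conjecture on the number of vertices}\label{sec.conjecture}

We do not know whether $2^n$ vertices are compatible with $\kappa_2=\cO(\sqrt n)$. We expect that the bound on $\kappa_1$ in Theorem~\ref{thm.main} cannot be replaced by a constant, and more generally that the following holds.

\begin{conjecture}\label{the.conj}
For every $K$ there is $c(K)$ such that, in any normed space, a polytope $\cC$ of dimension $n\ge2$ with $\kappa(\cC)\le K$ has at most $n^{c(K)}$ vertices.
\end{conjecture}

Theorem~\ref{thm.main} shows that $c(K)$ cannot be bounded by a polynomial in $K$, since it forces $c(n^{C/\log\log n})\ge n/\log n$. In contrast, a linear exponent suffices when the vertices are exposed by functions with few values. This follows from the classical linear independence argument for sets with few distances~\cite{koornwinder}.

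\begin{proposition}\label{prop.few}
Suppose each vertex of a polytope $\cC\subseteq\R^n$ is the unique minimizer over $\cC$ of a linear function that takes at most $r$ values at the other vertices. Then $\cC$ has at most $\binom{n+r}{r}$ vertices.
\end{proposition}
\begin{proof}
For a vertex $\vv$ with linear function $\ip{\aa}{\cdot}$, multiply the factors $\ip{\aa}{\cdot}-c$ over the values $c$ taken at the other vertices. The resulting polynomial has degree at most $r$ and vanishes at every vertex except $\vv$. These polynomials are linearly independent, and they lie in a space of dimension $\binom{n+r}{r}$.
\end{proof}

The gaps in the examples of~\cite[Section 6]{penawirth} come from integrality: the exposing functions take integer values at the vertices. By Proposition~\ref{prop.few}, each polytope in Theorem~\ref{thm.main} has a vertex whose exposing functions all take $\Omega(n)$ values at the vertices. Yet the bound on $\kappa_1$ provides one whose two smallest values differ by an $n^{-o(1)}$ fraction of its range. A large facial distance therefore does not force few values, and a proof of Conjecture~\ref{the.conj} will have to allow for this.

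\end{document}
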